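# The Thresholded Horseshoe Posterior Is Asymptotically a Spike-and-Slab Posterior in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Carvalho, Polson and Scott found in simulations that the horseshoe reproduces the answers of Bayesian model averaging. This paper proves such a correspondence for the whole joint posterior in Gaussian linear regression. Take a draw from the fully Bayesian horseshoe posterior, and set to zero every coefficient below a fixed multiple of the noise level. We show that the law of the result is, with high probability, polynomially close in total variation to a spike-and-slab posterior with a Pareto slab and a uniform prior on the inclusion probability. The error variance may be unknown.

We assume normalized columns, polynomially bounded coefficients, and $s^3\le rp^{-\gamma}$ for some $\gamma>0$, where $s$ is the sparsity, $p$ the number of predictors and $r$ the stable rank of the design. No minimum signal strength or restricted eigenvalue condition is needed. The theorem extends to global-local priors with a regular power tail of index $\alpha\in(0,2)$, and the matching spike-and-slab model depends on the prior only through $\alpha$.

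For normal means with known variance and at most $p^{1-\gamma}$ polynomially bounded signals, we also treat every fixed slab with a power tail of index in $(0,2)$. Its inclusion probabilities agree uniformly with the horseshoe's shrinkage weights if and only if the index is one.

**Keywords:** Bayesian model averaging; collinearity; global-local shrinkage; inclusion probability; total variation.

## 1 Introduction

### 1.1 The two models

Consider the regression model $(y\mid\beta,\sigma)\sim N(\sigma X\beta,\sigma^2I_n)$, where $X$ has columns $x_1,\dots,x_p$ of unit length. Coefficients are thus measured in units of $\sigma$. The noise level is either known or has the prior $\pi(\sigma)\propto1/\sigma$, independently of $\beta$.

In a *one-group model*,
$$\beta_j=\tau\zeta_j,\qquad \zeta_j\overset{\text{iid}}{\sim}f,\qquad \tau\sim C^+(0,1).$$
We assume that $f$ is symmetric, that it is positive and continuous away from zero, and that
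$$f(x)=c_f|x|^{-1-\alpha}\{1+O(1/|x|)\}\quad\text{as }|x|\to\infty,\qquad c_f>0,\quad 0<\alpha<2. \tag{1}$$
The horseshoe takes $(\zeta_j\mid\lambda_j)\sim N(0,\lambda_j^2)$ with $\lambda_j\sim C^+(0,1)$. It satisfies (1) with $\alpha=1$, by Theorem 1 of Carvalho et al. (2008), and the priors on $\tau$ and $\sigma$ above are the defaults in that paper. Whenever $f$ is a normal scale mixture, define the *weights*
$$\omega_j=E(1-\kappa_j\mid y),\qquad \kappa_j=1/(1+\tau^2\lambda_j^2).$$

In a *two-group model*, $w\sim\mathrm{Be}(a,1)$ for some fixed $a>0$. Given $w$, each $\beta_j$ is independently zero with probability $1-w$, and is otherwise drawn from a fixed symmetric slab density $g$. We say the model has index $\alpha\in(0,2)$ if $|\theta|^{1+\alpha}g(\theta)$ has a finite positive limit. Its weights are the inclusion probabilities $\omega_j=\Pr(\beta_j\ne0\mid y)$.

The main claim of Carvalho et al. (2008) is that these two constructions give nearly the same answers on the same data. Their evidence for it is numerical and concerns normal means, and they close by suggesting that the agreement would be most useful in regression.

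Agreement is not automatic. Each model learns its own sparsity parameter, and the horseshoe spends part of its fit on a large number of small coefficients. Under collinearity, modest changes in the likelihood can also move posterior mass between competing sets of predictors.

### 1.2 The equivalence theorem

Fix $\delta>0$, and let $\beta^\delta$ be the vector with entries $\beta_j1\{|\beta_j|>\delta\}$. We pair a one-group model of index $\alpha$ with the *matched* two-group model
$$w\sim\mathrm{Be}(1/\alpha,1),\qquad g_\delta(\theta)=\tfrac{\alpha}{2}\,\delta^\alpha|\theta|^{-1-\alpha}1\{|\theta|>\delta\}. \tag{2}$$
For the horseshoe, $w$ is uniform. Write $\Pi_1$ for the one-group posterior and $\Pi_0$ for the matched posterior.

The design enters only through its stable rank $r=p/\|X\|_{\rm op}^2$, which is at most $\min(n,p)$.

**Theorem 1.** *Fix $f$ satisfying (1), and fix $\delta>0$, $d>0$ and $\gamma\in(0,1]$. Let $y\sim N(\sigma_0\mu,\sigma_0^2I)$. Suppose that, for some $s\ge1$ and some $\beta^*$ with at most $s$ nonzero entries,*
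$$\|\mu-X\beta^*\|^2\le s\log p,\qquad \|\beta^*\|_\infty\le p^d,\qquad s^3\le rp^{-\gamma}. \tag{3}$$
*Then the following hold with probability tending to one as $p\to\infty$, uniformly in $n$, $X$, $s$, $\mu$ and $\sigma_0$.*

*(a) The law of $(\beta^\delta,\sigma)$ under $\Pi_1$ and the law of $(\beta,\sigma)$ under $\Pi_0$ are within $p^{-\gamma/3}$ in total variation.*

*(b) If $f$ is a normal scale mixture, its weights satisfy*
$$\max_j|\omega_j-\Pi_0(\beta_j\neq0)|\le C/\log p.$$

*(c) If $\sigma$ is known, the two posterior means of $X\beta$ are within squared distance $sp^{-\gamma/5}$ of each other.*

Three features of the theorem deserve comment.

- **It covers model uncertainty.** Part (a) applies to the probability of every set of models, and to joint statements about the selected coefficients. Neither posterior need concentrate on the true model.
- **It allows severe collinearity.** Repeating every column of $X$ leaves $r$ unchanged, so $\beta^*$ need not be identifiable. For Gaussian random designs whose correlation matrix has bounded norm, $r$ is typically of order $\min(n,p)$. Then $p$ may be any fixed power of $n$.
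- **It classifies one-group priors.** Under (3), any two priors with the same $\alpha$ have thresholded posteriors within $2p^{-\gamma/3}$ of each other. The horseshoe, Cauchy and Strawderman–Berger priors are therefore equivalent in this sense, although only the first has a pole at zero.

Most earlier theory compares the performance of the two approaches. Datta and Ghosh (2013) compare misclassification risks, van der Pas et al. (2017) obtain adaptive contraction rates, and Banerjee et al. (2026) construct horseshoe tests that control the false discovery rate. For orthogonal designs, Wakayama (2026) shows that the horseshoe and a Cauchy slab have the same sharp minimax risk, and locates their sparsity parameters up to constant factors.

Song and Liang (2023) do obtain a total variation limit for continuous shrinkage priors, parallel to that of Castillo et al. (2015) for discrete mixtures. They use a very small deterministic global scale, a sparse eigenvalue condition and a minimum signal strength. Under those conditions model uncertainty disappears.

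The closest precedent is McCullagh and Polson (2018). They show that, for a single observation and a given small sparsity rate, a prior acts to first order through its exceedance measure. The Pareto slab in (2) is a truncation of that measure. Theorem 1 concerns the joint posterior of $p$ interacting coefficients when the rate is learned from the data. We know of no earlier result of this kind.

Section 2 collects three facts about sparse posteriors, and Section 3 proves Theorem 1. Section 4 returns to normal means, where other slabs and many more signals can be treated.

## 2 Three Facts About Sparse Posteriors

### 2.1 A common framework

By rescaling, take $\sigma_0=1$ and write $y=\mu+\varepsilon$. Constants $c,C>0$ depend only on the priors and on $\delta,d,\gamma$. We always take $p$ large. "With high probability" refers to the true law of $y$ and means with probability tending to one uniformly.

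We use three kinds of prior: one-group priors, the priors they induce on $\beta^\delta$, and two-group priors. Put $u=\tau^\alpha$ for the first two and $u=w$ for the third. Given $u$, the coefficients are independent with a symmetric law $G_u$, and:

- **(A1)** $\int\min(\theta^2,1)\,G_u(d\theta)\le Cu$.
- **(A2)** On $|\theta|>\max(\delta,Cu^{1/\alpha})$, the law $G_u$ has a density between $cu|\theta|^{-1-\alpha}$ and $Cu|\theta|^{-1-\alpha}$.
- **(A3)** The event $1/p\le u\le2/p$ has prior probability at least $p^{-C}$.

These follow directly from the definitions. For a general slab, take $\delta$ large enough in (A2).

Let $P$ be the joint law under which $(u,\beta)$ comes from the prior and $Y=X\beta+e$, with $e\sim N(0,I)$ independent. If $\sigma$ is known, the posterior is $P(\cdot\mid Y=y)$.

If $\sigma$ is unknown, put $Y=y/\sigma$ and $\rho=\|Y\|$. With $\phi$ the standard normal density,
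$$\sigma^{-n-1}\phi(y/\sigma-X\beta)\,d\sigma\ \propto\ \rho^{n-1}\phi(\rho y/\|y\|-X\beta)\,d\rho .$$
So the posterior of $(u,\beta,Y)$ is $P$ conditioned on $Y/\|Y\|=y/\|y\|$.

In both cases the posterior is $P$ conditioned on a statistic $D(Y)$, and $\sigma$ is determined by $Y$ and $y$. In particular, conditional laws given $Y$ are the same under the posterior as under $P$.

### 2.2 From the prior to the posterior

The first fact is a form of the usual prior-mass argument (Ghosal et al., 2000).

**Lemma 2.** *Assume the first two conditions in (3), and let $T/(s\log p)\to\infty$. For any nonnegative function $Z$ of $(u,\beta,Y)$, with high probability*
$$E(Z\mid y)\le e^{T/2}E_PZ.$$
*The probability bound does not depend on $Z$.*

*Proof.* Round each $\beta_j^*$ with $|\beta^*_j|<\delta+1$ to either $0$ or $(\delta+1)\,\mathrm{sign}(\beta_j^*)$, independently and without bias. The expected squared change in $X\beta^*$ is at most $s(\delta+1)^2$. Hence some rounding $b^*$ has $\|\mu-Xb^*\|^2\le Cs\log p$.

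Let $\mathcal E$ be the event that $u\in[1/p,2/p]$, that $|\beta_j-b_j^*|\le1/p$ on the support of $b^*$, and that $|\beta_j|\le1$ elsewhere. By (A1)–(A3), $P(\mathcal E)\ge p^{-Cs}$. Given $\mathcal E$ and $u$, the coordinates off the support are independent and symmetric, with variances at most $C/p$. Jensen's inequality now bounds the Kullback–Leibler divergence of $N(\mu,I)$ relative to the $P$-law of $Y$ by
$$-\log P(\mathcal E)+\tfrac12E_P(\|X\beta-\mu\|^2\mid\mathcal E)\le Cs\log p.$$
The same bound holds for the laws of $D$.

Let $\Lambda$ be the density of the $P$-law of $D$ relative to its true law. Since $E(\log\Lambda)_+\le1$, Markov's inequality gives $\Pr(\Lambda<e^{-T/4})\le C(s\log p)/T$. Also $E\{\Lambda\,E(Z\mid y)\}=E_PZ$, so $\Lambda\,E(Z\mid y)\le e^{T/4}E_PZ$ except with probability $e^{-T/4}$. Combining the two bounds proves the lemma. □

### 2.3 One coefficient at a time

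Define
$$A=\tfrac{\gamma}{100}\sqrt{\log p},\qquad B=B(u)=8\sqrt{\log(p/u)}.$$
For $u\le1$ we have $e^{AB}\le(p/u)^{0.08\gamma}$. It follows that
$$uB^{10}e^{2AB}\le p^{-\gamma/4}\qquad\text{for all }u\le p^{-\gamma/2}. \tag{4}$$

Given $(u,Y,\beta_{-j})$, the law of $\beta_j$ is
$$\frac{e^{z\theta-\theta^2/2}\,G_u(d\theta)}{Z_u(z)},\qquad z=x_j^\top\Big(Y-\sum_{i\ne j}x_i\beta_i\Big), \tag{5}$$
where $Z_u(z)$ is the normalizing constant. The next bounds hold for every $z$, so they hold for every design.

**Lemma 3.** *Let $u\le p^{-\gamma/2}$, and condition on $(u,Y,\beta_{-j})$.*

*(a) For $0<t\le A$ and all $z$, we have $(1+|z|)e^{t|z|}/Z_u(z)\le4Be^{tB}$.*

*(b) The probability that $|x_j^\top e|>B/2$ is at most $p^{-3}$.*

*(c) The probability that $|\beta_j|>A$ is within $C/\log p$ of the probability that $|\beta_j|>\delta$. It is also within $C/\log p$ of the probability that $\beta_j\neq0$ in a two-group model, and of the mean of $1-\kappa_j$ in a one-group scale mixture.*

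*Proof.* See Appendix A. □

### 2.4 The global scale

Until the end of Section 3, assume (3) and put
$$T=\lceil sp^{\gamma/20}\rceil,\qquad u_1=\frac{T(\log p)^3}{p},\qquad K=sp^{\gamma/10},\qquad \eta=\frac{K^{3/2}}{\sqrt r}.$$
Then $p^{-1/2}\le\eta\le p^{-7\gamma/20}$ and $u_1\le K/p\le p^{-2/3}$.

For a set of indices $J$, let $V_J$ be the span of $\mu$ and $\{x_j:j\in J\}$, and let $H_J$ be the orthogonal projection onto $V_J$. Gaussian concentration and a union bound show that, with high probability,
$$\|H_J\varepsilon\|^2\le C(|J|+1)\log p\quad\text{for all }J. \tag{6}$$

**Lemma 4.** *There is a cone $\mathcal C\subset\mathbb R^n$ that contains $y$ with high probability and satisfies $P(Y\in\mathcal C,\ u>u_1)\le Ce^{-T}$.*

*Proof.* See Appendix A. □

The idea is that a large global scale produces many large coefficients at random positions. Randomly chosen columns are far from linearly dependent when $r$ is large, so these coefficients cannot cancel.

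Let $S=\{j:|\beta_j|>\delta\}$. Given $u\le u_1$, the size of $S$ is binomial with mean at most $Cpu_1$. It therefore exceeds $K/\log p$ with $P$-probability at most $e^{-T}$. Membership of a cone is determined by $D$. Lemmas 2 and 4 thus show that, with high probability,
$$\Pr\big(u\le u_1,\ |S|\le K/\log p\ \big|\ y\big)\ge1-Ce^{-T/2} \tag{7}$$
for each of the three kinds of prior.

## 3 Thresholding and Bayes' Rule

We first show that thresholding a posterior draw is nearly the same as thresholding the prior and then updating. We then identify the thresholded prior with (2).

### 3.1 Two lemmas

**Lemma 5.** *Let two probability laws have densities proportional to positive functions $f_1$ and $f_2$, and put $W=\log(f_1/f_2)$. Their total variation distance is at most $\max_{i=1,2}E_i\min(|W|,1)$.*

*Proof.* By symmetry, suppose that $\int f_1\le\int f_2$. Then the ratio of the normalized densities is at least $e^W$. One minus the distance is therefore at least $E_2\min(1,e^W)\ge1-E_2\min(|W|,1)$. □

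Write $\Gamma=X^\top X$. The next lemma controls the interaction among small coefficients without assuming that they are independent. Centering at full conditional means, as its proof does, is a device used by Chatterjee (2007).

**Lemma 6.** *Let $\xi$ be a bounded random vector in $\mathbb R^p$. Suppose that $|E(\xi_j\mid\xi_{-j})|\le K/p$ and $E(\xi_j^2\mid\xi_{-j})\le K/p$ for all $j$. Put $I(\xi)=\xi^\top(\Gamma-I_p)\xi$. Then*
$$E|I(\xi)|\le9\eta,\qquad E\|X\xi\|^2\le2K.$$

*Proof.* Put $o=(\Gamma-I_p)\xi$, $m_j=E(\xi_j\mid\xi_{-j})$ and $\iota^2=EI(\xi)^2$. Neither $o_j$ nor $I(\xi)-2\xi_jo_j$ depends on $\xi_j$. Hence
$$E\{(\xi_j-m_j)o_jI(\xi)\}=2E\{\mathrm{Var}(\xi_j\mid\xi_{-j})\,o_j^2\}\le(2K/p)Eo_j^2 .$$
Sum over $j$, and use $I(\xi)=\xi^\top o$ and $\|m\|\le K/\sqrt p$. This gives
$$\iota^2\le\iota\,Kp^{-1/2}(E\|o\|^2)^{1/2}+(2K/p)E\|o\|^2,$$
so $\iota\le3Kp^{-1/2}(E\|o\|^2)^{1/2}$.

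Next, $E\|X\xi\|^2=E\|\xi\|^2+EI(\xi)\le K+\iota$. Therefore
$$E\|o\|^2\le2(p/r)E\|X\xi\|^2+2E\|\xi\|^2\le4(p/r)(K+\iota).$$
Together these give $\iota\le6K\sqrt{(K+\iota)/r}$. Since $K=o(r)$, this forces $\iota\le K$, and then $\iota\le9\eta$. □

### 3.2 The small coefficients are invisible

Let $P_1$ be the joint law for the one-group model. Write $\beta=b+\xi$ with $b=\beta^\delta$. Let $\bar G_u$ be $G_u$ conditioned on $[-\delta,\delta]$, and put
$$M_u(z)=\int e^{z\theta-\theta^2/2}\,\bar G_u(d\theta).$$

Define a second law $P_2$ for $(u,b,\xi,Y)$ as follows.

1. Draw $(u,b)$ from its prior law under $P_1$.
2. Set $Y=Xb+e$, with $e\sim N(0,I)$ independent.
3. Put $z_j=x_j^\top(Y-Xb)$. For $j\notin S$, draw $\xi_j$ independently from $e^{z_j\theta-\theta^2/2}\bar G_u(d\theta)/M_u(z_j)$. For $j\in S$, set $\xi_j=0$.

Let $\Pi_2$ be the resulting posterior. Its marginal for $(u,b,Y)$ is the posterior under the thresholded prior. Expanding the Gaussian density gives
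$$\log\frac{dP_1}{dP_2}=W:=\sum_{j\notin S}\log M_u(z_j)-\tfrac12I(\xi). \tag{8}$$
Conditioning on $D$ changes this only by an additive constant. By Lemma 5, it suffices to show that $W$ is small under both posteriors. By (7), we may restrict to $u\le u_1$.

*Moment bounds.* Let $\nu=CuB^2e^{\delta B}$ with $C$ large. Since $B^4e^{2\delta B}\le C(p/u)^{\gamma/100}$,
$$p\nu B^2e^{\delta B}\le K\qquad\text{for all }u\le u_1. \tag{9}$$
By symmetry and (A1), both $|M_u(z)-1|$ and $|M_u'(z)|$ are at most $\nu$ for $|z|\le B$.

Under $\Pi_1$, condition on $(u,Y)$. Apply (5) and Lemma 3(a) with $t=\delta$. For the mean, use the symmetry of $G_u$ and the bound $|\theta\sinh z\theta|\le\theta^2|z|e^{\delta|z|}$ on $[-\delta,\delta]$. We obtain
$$|E(\xi_j\mid\xi_{-j})|\le\nu,\qquad E(\xi_j^2\mid\xi_{-j})\le\nu. \tag{10}$$
Under $\Pi_2$, the same bounds hold given $(u,b,Y)$, provided that $\max_j|z_j|\le B$.

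*The $z_j$ are bounded by $B$.* Under $\Pi_2$ we have $z_j=x_j^\top e$. Lemma 3(b), applied to the thresholded prior, shows that $\max_j|z_j|\le B$ except with probability $p^{-2}$.

Under $\Pi_1$ we have $z_j=x_j^\top e+(\Gamma\xi)_j$, and Lemma 3(b) handles the first term. For the second, note that $|\Gamma_{ij}|\le1$, $\sum_i\Gamma_{ij}^2\le p/r$ and $\sum_i|\Gamma_{ij}|\le p/\sqrt r$. Condition on the $\xi_i$ successively, and use $e^x\le1+x+x^2e^{|x|}$ with (9) and (10):
$$Ee^{\pm B(\Gamma\xi)_j}\le\exp\big(B\nu p/\sqrt r+B^2e^{\delta B}\nu p/r\big)\le2 .$$
So $\|\Gamma\xi\|_\infty\le B/2$ except with probability $4pe^{-B^2/2}\le p^{-2}$.

*The second term of (8).* By (10) and Lemma 6, it contributes $O(\eta)$ to $E\min(|W|,1)$ under each posterior.

*The first term of (8).* Let $[z]_B$ denote $z$ clipped to $[-B,B]$, and define
$$F_u(v)=\sum_{j=1}^p\log M_u([x_j^\top v]_B),\qquad v\in\mathbb R^n.$$
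This function is Lipschitz with constant $2\nu\sqrt p\,\|X\|_{\rm op}\le2K/\sqrt r$.

If $N_0$ is standard normal, then $EM_u(N_0)=1$. Clipping changes this mean by at most $\Pr(|N_0|>B-\delta)\le p^{-3}$. Hence
$$|E_P\{F_u(e)\mid u\}|\le p\nu^2+p^{-2}\le C\eta .$$
Under either $P_1$ or $P_2$, the residual $e$ is standard normal and independent of $u$. Gaussian concentration shows that, for $u\le u_1$, we have $|F_u(e)|\le C\eta$ except with probability $2e^{-T}$. By Lemma 2, the exception has posterior probability at most $2e^{-T/2}$.

Under $\Pi_2$ we have $Y-Xb=e$. Under $\Pi_1$ we have $Y-Xb=e+X\xi$, and Lemma 6 gives, conditionally on $(u,Y)$,
$$E|F_u(Y-Xb)-F_u(e)|\le(2K/\sqrt r)\sqrt{2K}\le3\eta .$$
Finally, when $\max_j|z_j|\le B$ and $|S|\le K$, the first term of (8) differs from $F_u(Y-Xb)$ by at most $2\nu|S|\le2\eta$.

We conclude that $\Pi_1$ and $\Pi_2$ are within $C\eta$ in total variation, with high probability.

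### 3.3 The large coefficients have a Pareto slab

Reparametrize the thresholded prior by $w=\Pr(|\beta_j|>\delta\mid\tau)$, which is a continuously differentiable increasing function of $\tau$. By (1), as $\tau\to0$,
$$w=\frac{2c_f}{\alpha}\Big(\frac\tau\delta\Big)^\alpha\{1+O(\tau)\},\qquad \frac{dw}{d\tau}=\frac{\alpha w}{\tau}\{1+O(\tau)\}. \tag{11}$$
The prior density of $w$ is therefore a constant multiple of $w^{1/\alpha-1}\{1+O(\tau)\}$. Given $w$, each $b_j$ is nonzero with probability $w$, and it then has density $g_\delta(\theta)\{1+O(\tau)\}$, uniformly in $\theta$.

So the log ratio of this prior for $(w,b)$ to the prior (2) is a constant plus $O\{(1+|S|)\tau\}$. The two models have the same likelihood. On the event in (7), for either model,
$$(1+|S|)\tau\le CKu_1^{1/\alpha}\le CK\sqrt{K/p}\le C\eta .$$
Lemma 5 shows that the two posteriors are within $C\eta$. Together with Section 3.2, this proves Theorem 1(a), with the bound $C\eta\le p^{-\gamma/3}$.

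### 3.4 Weights and posterior means

By Lemma 3(c) and (7), $\omega_j=\Pi_1(|\beta_j|>\delta)+O(1/\log p)$, uniformly in $j$. Part (b) now follows from part (a).

For part (c), we have $Y=y$. Use the notation $\beta=b+\xi$ in both models, with $\xi=0$ under $\Pi_0$. The vector $Xb-\mu=\varepsilon-e-X\xi$ lies in $V_S$, so
$$\|Xb-\mu\|\le\|H_S\varepsilon\|+\|H_Se\|+\|X\xi\|. \tag{12}$$
Let $\mathcal G$ be the event that $u\le u_1$, $|S|\le K/\log p$ and $\|H_Se\|^2\le K$. Since $e$ is independent of $\beta$ under $P$, Section 2.4 and a chi-squared tail bound give $P(Y\in\mathcal C,\ \mathcal G^c)\le Ce^{-T}$.

The complement of $\mathcal G$ contributes negligibly to second moments. Indeed, $\|X\xi\|\le p\delta$, and $\|H_S\varepsilon\|^2\le Cp\log p$ by (6). Under $P$, the variable $\|H_Se\|^2$ is dominated by a chi-squared variable with $p+1$ degrees of freedom. Hölder's inequality and Lemma 2 bound the posterior contribution of $\mathcal G^c$ by $Cp^2e^{-T/4}$.

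On $\mathcal G$, use (6) and Lemma 6 in (12). This gives $E(\|Xb-\mu\|^2\mid y)\le CK$ in both models. By Cauchy–Schwarz and the total variation bound $C\eta$, the two posterior means of $Xb$ are within squared distance $C\eta K$. By (10), the posterior mean of $X\xi$ has squared norm at most $CK^2/r\le C\eta K$. Since $\eta K\le sp^{-\gamma/4}$, part (c) follows. □

## 4 Classification of Normal Means

### 4.1 Which slabs agree with the horseshoe?

Now let $X=I_p$, with $\sigma=1$ known. The experiments of Carvalho et al. (2008) use a Strawderman–Berger slab, whose tail is only asymptotically of Pareto form. For the weights this turns out to be enough, over a much wider range of sparsity than (3).

**Theorem 7.** *Fix $\gamma\in(0,1]$ and $d>0$. Consider a one-group normal scale mixture satisfying (1), with weights $\omega_j$. Consider also a two-group model with the same index $\alpha$ and with $a=1/\alpha$, with weights $\omega_j'$. If $y\sim N(\mu,I_p)$, then*
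$$\max_j|\omega_j-\omega_j'|\to0$$
*in probability, uniformly over all $\mu$ with at most $p^{1-\gamma}$ nonzero entries and $\|\mu\|_\infty\le p^d$.*

If the indices differ, the weights disagree, and we can compute by how much.

**Theorem 8.** *Let $\mu$ have $s=\lfloor p^{1/4}\rfloor$ entries equal to $p$ and all others zero. Put*
$$\chi_j=\frac{s}{2p\sqrt{2\log(p/s)}\;\phi(y_j)}.$$
*For any one-group scale mixture satisfying (1), or any two-group model of index $\alpha$ with any fixed $a$,*
$$\max_j\Big|\omega_j-\frac{\alpha\chi_j}{1+\alpha\chi_j}\Big|\to0$$
*in probability. For two such models with indices $\alpha$ and $\alpha'$,*
$$\max_j|\omega_j-\omega_j'|\to\frac{|\sqrt\alpha-\sqrt{\alpha'}|}{\sqrt\alpha+\sqrt{\alpha'}}$$
*in probability.*

Thus, among our two-group models with uniform $w$, exactly those of index one agree uniformly with the horseshoe. These include the Cauchy and Strawderman–Berger slabs at any fixed scale.

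The example in Theorem 8 also satisfies (3), and its weights fill out the interval $(0,1)$. So Theorem 1 does apply to problems in which model uncertainty persists.

### 4.2 Proof of Theorem 7

We approximate the likelihood of the sparsity parameter by a function that is the same for both models. We then show that the posterior is insensitive to the error. The maximizer of this function solves an equation like the marginal likelihood equation studied by Johnstone and Silverman (2004) and Castillo and Roquain (2020).

*Step 1: Restricting the range of $u$.* With high probability, at most $p^{1-\gamma}$ of the $|y_j|$ exceed $2\sqrt{\log p}$. Under $P$, given $u>p^{-\gamma/2}$, this count is binomial with mean at least $cp^{1-\gamma/2}/\log p$, by (A2). Chernoff's bound and Lemma 2, with $T=p^{1-3\gamma/4}$, show that $u>p^{-\gamma/2}$ has vanishing posterior probability. We restrict to $u\le p^{-\gamma/2}$.

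Reparametrize each model by $v=G_u(|\theta|>A)$, which is of order $uA^{-\alpha}$. Its prior density is proportional to $v^{a-1}\{1+o(1)\}$. The conditional density of a coefficient given $|\theta|>A$ is $g_A(\theta)\{1+o(1)\}$, with $g_A$ as in (2). Both statements are uniform. They are immediate for a two-group model, and follow as in (11), with $a=1/\alpha$, for a one-group model.

*Step 2: A common likelihood.* Let $\psi=g_A*\phi$ and $L=\psi/\phi$. The function $L$ is even and increases with $|y|$. Uniformly for $|y|\ge2A$,
$$\psi(y)=\{1+o(1)\}\,g_A(y). \tag{13}$$
Define
$$q_j(v)=\frac{vL(y_j)}{1+vL(y_j)},\qquad N(v)=\sum_jq_j(v),\qquad \ell(v)=\sum_j\log\{1+vL(y_j)\}-pv .$$
We claim that, with high probability and uniformly in $u$, the log likelihood ratio of either model satisfies
$$\sum_j\log Z_u(y_j)=\ell(v)+o\{1+pv+N(v)\}. \tag{14}$$

Define $M_u$ as in Section 3.2, with $A$ in place of $\delta$. Splitting $G_u$ at $\pm A$ gives
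$$Z_u(y_j)=(1-v)\{1+vL(y_j)\}\big[1+(1-q_j)\{M_u(y_j)-1\}+o(q_j)\big]. \tag{15}$$
For $|y|\le B$ we have $|M_u(y)-1|\le\nu:=CuB^4e^{AB}$. By (4), $\nu=o(1)$ and $\nu^2=o(v)$.

For $|y|>B$ we have $|M_u(y)-1|\le e^{A|y|}=o\{vL(y)\}$, because $vL(y)\ge cu|y|^{-3}e^{y^2/2}$. In that range $q_j=1-o(1)$.

The logarithm of the square bracket in (15) is therefore $k(y_j)+o(v)+o(q_j)$, where
$$k(y)=\{M_u(y)-1\}1\{|y|\le B\}.$$
It remains to bound $\sum_jk(y_j)$. Since $M_u$ is convex, $k$ has total variation at most $6\nu$. Since $\int M_u\phi=1$, we have $|\int k\phi|\le p^{-3}$. With high probability, the empirical distribution function of the $y_j$ is uniformly within $2p^{-\gamma/2}\log p$ of the standard normal one, by the Dvoretzky–Kiefer–Wolfowitz inequality. Integration by parts gives
$$\Big|\sum_jk(y_j)\Big|\le12\nu p^{1-\gamma/2}\log p+p^{-2}.$$
If $u\ge p^{-2}$, then $e^{AB}\le p^{0.24\gamma}$ and the right side is $o(1+pv)$. If $u<p^{-2}$, then $p\nu=o(1)$. This proves (14).

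By (15) and Lemma 3(c), the conditional weight given $u$ is $q_j(v)+o(1)$. Hence in either model
$$\omega_j=E\{q_j(v)\mid y\}+o(1),\quad\text{uniformly in }j. \tag{16}$$

*Step 3: Curvature.* Put $Q(v)=\sum_jq_j(v)^2$, and let $H\to\infty$ arbitrarily slowly. We claim that there are constants $c_0,C_0>0$ such that, with high probability,
$$N(v)\le(1-c_0)pv+C_0Q(v)\quad\text{for all }v\ge H/p\text{ in the range of Step 1}. \tag{17}$$

Fix $v\in[1/p,p^{-\gamma/2}]$, and let $t>0$ solve $vL(t)=1$. By (13), $t^2=\{2+o(1)\}\log(1/v)$. In particular, $2A\le t\le CA$.

On $|y_j|>t$ we have $q_j\ge1/2$, so $q_j\le2q_j^2$. On the complement $q_j\le vL(y_j)$. Writing $\theta=|\mu_j|$,
$$E[q_j1\{|y_j|\le t\}]\le v\int_{-t}^t\psi(y)e^{\theta y-\theta^2/2}\,dy. \tag{18}$$
There are three cases.

- If $\theta=0$, then (18) is at most $(1-c_1)v$ for some $c_1>0$. This is because $\psi$ has mass $\{1+o(1)\}(A/t)^\alpha$ outside $[-t,t]$.
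- If $0<\theta t\le(\gamma/2)\log p$, then (18) is at most $vp^{\gamma/2}$.
- Otherwise $\theta\ge ct$. Use $\sup\psi\le\alpha/(2A)\le C\psi(t)$ and $v\psi(t)=\phi(t)$ to bound (18) by $C\phi(t-\theta)/t$. By the Mills ratio bound, this is at most $C\Pr(|y_j|>t)\le CEq_j^2$.

Thus $Eq_j\le vd_j+C_1Eq_j^2$, where $C_1\ge1$ and $\sum_jd_j\le(1-c_1/2)p$.

Take $\lambda=1/(4C_1)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$Ee^{\lambda(q_j-2C_1q_j^2)}\le1+\lambda E(q_j-C_1q_j^2)\le e^{\lambda vd_j}.$$
The $q_j$ are independent. Hence $N-2C_1Q\le(1-c_1/4)pv$, except with probability $e^{-cpv}$.

Apply this on a geometric grid with ratio $1+c_1/8$, starting at $H/p$. The failure probabilities sum to $o(1)$. Since $q_j(v)$ increases and $q_j(v)/v$ decreases, the inequality extends between grid points with $c_0=c_1/8$ and $C_0=8C_1$. This proves (17).

*Step 4: Comparing the posteriors.* Put $R(v)=N(v)/(pv)$. Then
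$$\ell'(v)=p\{R(v)-1\},\qquad \frac{d\log R}{d\log v}=-\frac{Q}{N}.$$
So $R$ decreases. By (17), there is $c_2>0$ such that
$$\frac{d\log R}{d\log v}\le-c_2\quad\text{whenever }pv\ge H\text{ and }R\ge1-c_0/2. \tag{19}$$

Let $v^*\ge0$ maximize $\ell$. For a null coordinate,
$$Eq_j\le(1-c_1)v+2\phi(t)/t=\{1-c_1+o(1)\}v.$$
Chebyshev's inequality then gives $R(p^{-0.6\gamma})<1$ with high probability. So $v^*\le p^{-0.6\gamma}$, which is well inside the range of Step 1 for both models.

Choose $H\le\log p$ growing so slowly that $H^2$ times the $o(1)$ factor in (14) tends to zero.

*Suppose first that $pv^*\ge2H$.* Fix a small $h>0$. By (19), $R(v^*e^{-h})$ and $R(v^*e^{h})$ are bounded away from one, on opposite sides. Integrating $\ell'$ gives a constant $c_h>0$ such that
$$\ell(v^*)-\ell(v)\ge c_h\,p\max(v,v^*)\quad\text{when }|\log(v/v^*)|\ge2h .$$
The error in (14) is $o\{p\max(v,v^*)\}$, because $N(v)\le p\max(v,v^*)$. Also $\ell'\ge-p$, so $\ell\ge\ell(v^*)-c_hpv^*/4$ on $[v^*,(1+c_h/4)v^*]$.

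The posterior probability that $|\log(v/v^*)|\ge2h$ is therefore at most a constant, depending on $h$, times
$$\int_0^\infty x^{a-1}\exp\{-c_hH\max(1,x)\}\,dx,$$
which tends to zero. Since $h$ is arbitrary, (16) gives
$$\omega_j=q_j(v^*)+o(1),\quad\text{uniformly in }j, \tag{20}$$
in both models. This case does not depend on the value of $a$.

*Suppose instead that $pv^*<2H$.* By (19), $R\le1-c$ for $pv\ge4H$. In that range $-p\le\ell'\le-cp$, and the error in (14) is $o(pv)$. Comparison with the interval $4H\le pv\le8H$ shows that $pv>H^2$ has vanishing probability under both posteriors.

On $pv\le H^2$ we have $N(v)\le H^2$, so the error in (14) is $o(1)$. The two models have the same $a$, so their posteriors for $v$ are within $o(1)$ in total variation. Equation (16) completes the proof. □

### 4.3 Proof of Theorem 8

Apply the preceding argument with $\gamma=3/4$. Put $t_s=\sqrt{2\log(p/s)}$, and note that $A/t_s$ has a positive limit.

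Take $v=xs/p$ for a fixed $x>0$, so that $t/t_s\to1$. With high probability, every signal has $q_j=1-o(1)$. For a null coordinate,
$$Eq_j=v\int\frac{\psi(y)}{1+vL(y)}\,dy=v\{1-(A/t_s)^\alpha+o(1)\}.$$
Here we use (13), together with the fact that, for each fixed $h>0$, $vL(y)$ tends to zero on $|y|\le(1-h)t_s$ and to infinity on $|y|\ge(1+h)t_s$.

Chebyshev's inequality gives $R(v)=1/x+1-(A/t_s)^\alpha+o_P(1)$. Since $R$ decreases,
$$v^*=\{1+o_P(1)\}\,(s/p)(t_s/A)^\alpha .$$
In particular, (20) applies.

By (13), $v^*L(y_j)=\{1+o_P(1)\}\alpha\chi_j$ when $|y_j|/t_s\to1$. When this ratio stays away from one, the two quantities tend together to zero or to infinity. This proves the first assertion.

For any fixed compact interval of positive length in $(0,\infty)$, the number of null coordinates with $\chi_j$ in that interval is binomial with mean of order $s/t_s^2$. This mean tends to infinity. Hence $\max_j|\omega_j-\omega'_j|$ converges to
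$$\sup_{x>0}\Big|\frac{\alpha x}{1+\alpha x}-\frac{\alpha'x}{1+\alpha'x}\Big|.$$
The supremum is attained at $x=1/\sqrt{\alpha\alpha'}$, where it has the stated value. □

## 5 Final Remarks

The agreement reported by Carvalho et al. (2008) has two causes. Above a fixed threshold, a horseshoe with a small global scale is almost exactly a Bernoulli mixture with a Pareto slab, and a prior that is flat in $\tau$ is flat in the mixing probability. Below the threshold, the coefficients together leave the likelihood almost unchanged, even when predictors are collinear. Under (3), exact horseshoe posterior draws can therefore be converted into approximate draws from a posterior over models by deleting their small entries.

Our results have limits. We do not claim that the power $s^3$ in (3) is optimal. For general designs we treat only the Pareto slab. Other slabs are covered only for normal means with known variance, and only at the level of the weights. The slab scale is fixed in units of $\sigma$ throughout, whereas the experiments of Carvalho et al. also place a prior on it. Finally, we compare posterior distributions and make no claim about the time needed to sample from them.

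## A Proofs

*Proof of Lemma 3.* Symmetry and (A1) give $Z_u(z)\ge e^{-1/2}G_u([-1,1])\ge1/2$. Integrating (A2) over a neighborhood of $z$ gives
$$Z_u(z)\ge cu|z|^{-1-\alpha}e^{z^2/2}\qquad\text{for }|z|\ge\delta+1. \tag{21}$$

(a) For $|z|\le B$, use $Z_u\ge1/2$. For $|z|>B$ we have $t\le|z|/4$, so (21) bounds the ratio by $C|z|^4e^{-z^2/4}/u\le1$.

(b) In the notation of (5), $x_j^\top e=z-\beta_j$. The probability in question is at most
$$e^{-B^2/16}\,\frac{\int e^{-(z-\theta)^2/4}\,G_u(d\theta)}{e^{-z^2/2}Z_u(z)}.$$
For $|z|\le2\delta+2$ the fraction is bounded by a constant. For larger $|z|$, split the integral at $|\theta|=|z|/2$. The numerator is then at most $e^{-z^2/16}+Cu|z|^{-1-\alpha}$, and (21) bounds the fraction by $C/u$. Since $e^{-B^2/16}=(u/p)^4$, part (b) follows.

(c) By (a), on $|\beta_j|\le A$ the conditional law has density at most $4Be^{AB}$ relative to the prior given $u$. This remains true for the joint law of $(\lambda_j,\beta_j)$.

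Each of the three quantities $1\{|\beta_j|>\delta\}$, $1\{\beta_j\ne0\}$ and $1-\kappa_j$ has prior mean at most $Cu$ in the relevant model. For the last, use (A1) and $1-\kappa_j\le CE\{\min(\beta_j^2,1)\mid\tau,\lambda_j\}$. By (4), the region $|\beta_j|\le A$ therefore contributes $O(p^{-\gamma/4})$ to each conditional mean.

On $|\beta_j|>A$ the two indicators equal one, so it remains to bound $\kappa_j$ there. With $x=\beta_j/\tau$, Jensen's inequality and (1) give
$$\exp\Big\{\frac38E\Big(\frac{x^2}{\lambda_j^2}\,\Big|\,x\Big)\Big\}\le E\big(e^{3x^2/(8\lambda_j^2)}\mid x\big)=\frac{f(x/2)}{f(x)}\le C .$$
Since $\kappa_j\le1/(\tau^2\lambda_j^2)$, it follows that $E(\kappa_j\mid\beta_j,\tau)\le C/\beta_j^2\le C/\log p$. □

*Proof of Lemma 4.* Let $\mathcal C$ be the set of $Y$ such that
$$\|(H_J-H_\emptyset)Y\|\le C_2\sqrt{T(\log p)/n}\;\mathrm{dist}(Y,V_{J'})\qquad\text{whenever }|J|,|J'|\le C_1T. \tag{22}$$
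The constant $C_1$ is fixed below, and $C_2$ is then taken large. This set is a cone.

For $y=\mu+\varepsilon$, the left side of (22) is at most $\|H_J\varepsilon\|$, and $\mathrm{dist}(y,V_{J'})^2=\|\varepsilon\|^2-\|H_{J'}\varepsilon\|^2$. Since $n\ge r$ and $T\log p=o(r)$, (6) shows that $y\in\mathcal C$ with high probability.

Now work under $P$, given $u>u_1$. Put $t=c(pu/T)^{1/\alpha}$. Then $t\ge\log p$ and $t/u^{1/\alpha}\to\infty$. By (A2), we can choose $c$ so that $pG_u(|\theta|>t)$ lies between $40T$ and $CT$. Let $J'=\{j:|\beta_j|>t\}$. Chernoff's bound gives $10T\le|J'|\le C_1T$, for a suitable $C_1$, except with probability $2e^{-T}$.

*Choosing well-separated columns.* Given its size, $J'$ is a uniformly random subset. Reveal $10T$ of its elements in random order. Accept an element if its column is at distance at least $1/2$ from the span of $\mu$ and the columns already accepted.

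For a projection $H$ of rank $k$, we have $\sum_j\|Hx_j\|^2\le kp/r$. So at most $4kp/(3r)$ columns lie within distance $1/2$ of its range. Since $T=o(r)$, each draw is accepted with conditional probability at least $0.9$. Fewer than $T$ draws are accepted with probability at most $2^{10T}10^{-9T}\le e^{-T}$. Let $J$ consist of the first $T$ accepted indices.

*The left side of (22).* Condition on $J'$, on the order of the draws, on $e$ and on the coefficients outside $J$. The coefficients in $J$ are then independent, with densities at most $C/t$ by (A2).

The map $\beta_J\mapsto(H_J-H_\emptyset)X_J\beta_J$ multiplies $T$-dimensional volume by at least $2^{-T}$. So $(H_J-H_\emptyset)Y$ has density at most $(2C/t)^T$. A ball of radius $x\sqrt T$ in $\mathbb R^T$ has volume at most $(5x)^T$. For a small constant $c'$, we therefore have
$$\|(H_J-H_\emptyset)Y\|\ge c't\sqrt T$$
except with probability $e^{-T}$.

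*The right side of (22).* Put $Z_j=x_j\beta_j1\{|\beta_j|\le t\}$. Then
$$\mathrm{dist}(Y,V_{J'})\le\|e\|+\Big\|\sum_jZ_j\Big\|.$$
Given $u$, the $Z_j$ are independent and centered, with $\|Z_j\|\le t$. By (A1) and (A2),
$$V:=\sum_jE\|Z_j\|^2\le Cput^{2-\alpha}\le CTt^2.$$
For such vectors, Bernstein's inequality in Hilbert space (Pinelis, 1994) states that
$$\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{2(V+tx)}\Big\}.$$
Hence $\|\sum_jZ_j\|\le CTt$ except with probability $2e^{-T}$. Also $\|e\|\le2\sqrt n$ except with probability $e^{-n/2}\le e^{-T}$.

*Conclusion.* Outside these exceptional events, (22) would imply
$$c'\le\frac{C\sqrt{\log p}}{t}+CT\sqrt{\frac{\log p}{n}}.$$
The right side tends to zero, because $t\ge\log p$ and $T^2\log p=o(r)$. So $P(Y\in\mathcal C\mid u)\le Ce^{-T}$ for every $u>u_1$. □
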